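# Where Action-Conditional Self-Predictive Reinforcement Learning Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-predictive objectives train a state representation by predicting its own future values. For the action-conditional objective (BYOL-AC), earlier work showed that the maximizer of a trace objective is a critical point of the learning ODE and spans the top-$k$ eigenvectors of the mean squared dynamics. That result assumes that all actions share their eigenvectors, and it does not say which critical point is reached. In this work, we determine the limits of the ODE. Under the same assumptions, almost every initialization converges to a span of common eigenvectors. The spans reached with positive probability are exactly those closed under an explicit domination relation. No spectral gap or genericity is needed. This yields a necessary and sufficient condition for reaching the top-$k$ eigenvectors almost surely, and we give two-action MDPs in which they are reached with exponentially small probability. We then drop the assumption of common eigenvectors. If the commutators of the transition matrices have norm at most $\delta$, almost every limit is invariant under each action up to a spectral error of order $\delta^{1/3}$, independently of the number of states. The exponent is optimal.

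## 1 Introduction

Bootstrap-your-own-latent [BYOL] objectives (Grill et al., 2020; Guo et al., 2020) let a reinforcement learning (RL) agent learn a representation together with a latent model. A theory of these objectives should tell us: a) whether training produces spectral features of the dynamics; b) which features it selects; and c) how much the answers depend on exact algebraic structure in the environment.

Previous work (Tang et al., 2023) modelled training under a fixed policy [BYOL-$\Pi$] by an ODE. Khetarpal et al. (2024) extended the model to action-conditional predictors [BYOL-AC]. Their main theorem, recalled as Theorem 1, identifies the *maximizer* of the trace objective that the ODE ascends. In their Appendix D they ask whether the other critical points are stable and whether convergence to the maximum can be guaranteed. They also note the difficulty of working without common eigenvectors. Later stability analyses (Voelcker et al., 2024; Arbel et al., 2026; Senge, 2026) concern a single operator.

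In this work, we replace the statement about maximizers by a statement about trajectories, for any number of actions. We begin with an identity for the Hessian of the trace objective (Lemma 2), which shows that every critical point not spanned by common eigenvectors is a strict saddle. We then classify all stable critical points and prove that they attract almost every initialization (Theorem 2). The top-$k$ eigenvectors are one possible outcome, and they can be a very unlikely one (Theorem 3).

We then remove the assumption of common eigenvectors, obtaining bounds on both limits and maximizers in terms of commutators (Theorem 4). Finally, we apply the classification to BYOL-$\Pi$ and to the variance-like objective BYOL-VAR. The key takeaway is that BYOL-AC selects eigenvectors according to a partial order, which in general is weaker than the ranking used by its maximizer.

## 2 Preliminaries

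**Reinforcement Learning.** We consider an MDP with $n$ states, $m$ actions and transition matrices $T_a\in\mathbb R^{n\times n}$. We write $\mathbb E_a$ for the uniform average over actions, $T^\pi$ for the transition matrix of the data-collection policy $\pi$, and $M:=\mathbb E_aT_a^2$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $[A,B]:=AB-BA$.

**Representation Learning.** A representation is a matrix $\Phi\in\mathbb R^{n\times k}$, with $1\le k<n$. When $\Phi^T\Phi=I$, we identify it with its column span, a point of the Grassmannian. "Almost every" refers to the uniform measure. Additional related work is in Appendix A.

### 2.1 The BYOL-AC ODE

For a one-hot state $x$, an action $a$ and a one-hot next state $y$, the loss is
$$\mathbb E\,\|P_a^T\Phi^Tx-\operatorname{sg}(\Phi^Ty)\|^2,$$
where $\operatorname{sg}$ stops the gradient. The predictors $P_a$ are kept optimal while $\Phi$ follows the negative semi-gradient. Khetarpal et al. (2024) use six assumptions.

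**Assumption 1** (Orthogonal Initialization). $\Phi_0^T\Phi_0=I$.

**Assumption 2** (Uniform State Distribution). States are sampled uniformly.

**Assumption 3** (Symmetric Dynamics). $T^\pi=(T^\pi)^T$.

**Assumption 4** (Uniform Policy). Actions are sampled uniformly.

**Assumption 5** (Symmetric Per-action Dynamics). $T_a=T_a^T$ for every $a$.

**Assumption 6** (Common Eigenvectors). There is an orthonormal basis $q_1,\dots,q_n$ with $T_aq_i=\lambda_{i,a}q_i$ for all $i,a$.

Under Assumptions 1–5, they show that $\Phi^T\Phi=I$ is preserved and that, up to a constant rescaling of time,
$$\dot\Phi=\mathbb E_a[B_aP_a],\qquad P_a=\Phi^TT_a\Phi,\qquad B_a:=T_a\Phi-\Phi P_a. \tag{1}$$
The residual $B_a$ satisfies $\Phi^TB_a=0$. It vanishes exactly when the span of $\Phi$ is invariant under $T_a$. Eq. 1 is gradient ascent, over orthogonal $\Phi$, on one quarter of the trace objective
$$f(\Phi):=\mathbb E_a\operatorname{Tr}(P_a^2).$$
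Both $f$ and the flow descend to the Grassmannian.

**Theorem 1** (BYOL-AC ODE, Khetarpal et al., 2024, Theorem 2). *Under Assumptions 1–6, every maximizer of $f$ is a critical point of Eq. 1 and spans a top-$k$ eigenspace of $M$.*

## 3 Understanding the Limits of Action-Conditional BYOL

### 3.1 The Stable Critical Points

We call a critical point a *second-order point* if the Hessian of $f$ there is negative semidefinite. The first lemma is a standard consequence of the gradient structure. All proofs are in Appendix B.

**Lemma 1** (Convergence). *Under Assumptions 1–5, every trajectory converges. For almost every initialization, the limit is a second-order point.*

To understand these points, we compute the curvature of $f$ along directions generated by a symmetric matrix $D$. At a critical point, let $H(X)$ be half the second derivative of $f$ in the tangent direction $X$.

**Lemma 2** (Curvature Identity). *Under Assumptions 1–5, let $\Phi$ be critical and $D\in\mathbb R^{n\times n}$ symmetric. Put $X=(I-\Phi\Phi^T)D\Phi$ and $N_a=B_a^TD\Phi$. Then*
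$$H(X)=4\,\mathbb E_a\operatorname{Tr}(N_a^2)+2\,\mathbb E_a\big\langle XP_a+\Phi N_a,\ [T_a,D]\Phi\big\rangle. \tag{2}$$

When $D$ projects onto a common eigenvector, the second term vanishes and the first is a sum of squares. This gives the following.

**Lemma 3** (Invariance). *Under Assumptions 1–6, every second-order point has $B_a=0$ for all $a$.*

It remains to decide which eigenvectors are selected. Call $\lambda_i:=(\lambda_{i,a})_a$ the *signature* of $q_i$, and let $\nu_i:=\mathbb E_a\lambda_{i,a}^2$ be its eigenvalue under $M$. Define
$$\Gamma_{ji}:=\mathbb E_a\big[\lambda_{i,a}(\lambda_{j,a}-\lambda_{i,a})\big].$$

**Definition 1** (Domination). Index $j$ *dominates* $i$ if $\lambda_j\ne\lambda_i$ and $\Gamma_{ji}\ge0$. A set $S$ of $k$ indices is *closed* if it contains every index that dominates one of its members.

Since $\nu_j-\nu_i=2\Gamma_{ji}+\mathbb E_a(\lambda_{j,a}-\lambda_{i,a})^2$, domination implies $\nu_j>\nu_i$. Its transitive closure is therefore a strict partial order, written $j\succ i$.

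To allow repeated signatures, let $\mathcal G$ be the group of orthogonal matrices commuting with every $T_a$. Let $\mathcal O_S$ be the $\mathcal G$-orbit of $\operatorname{span}\{q_i:i\in S\}$. This orbit is a single subspace when the signatures are distinct.

**Theorem 2** (Limits of the BYOL-AC ODE). *Under Assumptions 1–6, let $\mathcal L$ be the union of $\mathcal O_S$ over all closed sets $S$.*

1. *The set of local maximizers of $f$ and the set of Lyapunov stable critical points both equal $\mathcal L$.*
2. *For almost every initialization, the ODE converges exponentially fast to a point of $\mathcal L$.*
3. *For each closed $S$, a nonempty open set of initializations converges to $\mathcal O_S$.*

On $\mathcal O_S$ we have $f=\sum_{i\in S}\nu_i$, so part 1 contains Theorem 1. The theorem also covers ties $\Gamma_{ji}=0$, where the Hessian alone cannot decide stability.

### 3.2 Comparing the Limit with the Maximizer

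We can now say exactly when the representation of Theorem 1 is the one that is learned.

**Corollary 1** (Reaching the Maximizer). *Under Assumptions 1–6, suppose $\nu_1\ge\dots\ge\nu_k>\nu_{k+1}\ge\dots\ge\nu_n$. Almost every trajectory converges to the maximizer if and only if $j\succ i$ for all $j\le k<i$.*

This condition can fail badly. Let $k\ge2$ and split the states into $k$ equal blocks, each with at least two states. Action 1 moves to a uniform state of the current block. Action 2 stays put with probability $1/k$, and otherwise moves to a uniform state outside the current block.

**Theorem 3** (Typical Suboptimality). *These two transition matrices are symmetric, positive semidefinite and commuting, with $\nu_k-\nu_{k+1}\ge3/8$. The maximizer is the span of the block indicators and has $f=(k+1)/2$. Run Eq. 1 from a uniformly random orthogonal initialization. With probability at least $1-2k^2e^{-c_kn}$, where $c_k>0$ depends only on $k$, the limit is orthogonal to every mean-zero function of the block and has*
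$$f=1+\frac{k-1}{2k^2}\le\frac98 .$$

> **Key Insight.** BYOL-AC almost surely learns common eigenvectors. A larger value of $\nu_j$ is not enough for $q_j$ to displace $q_i$: the two must also respond to the actions in a sufficiently similar way.

## 4 Action-Conditional BYOL without Common Eigenvectors

Without Assumption 6 there may be no common invariant subspace of dimension $k$, so we need a quantitative notion. For an action $a$, let $v_1,\dots,v_k$ be orthonormal eigenvectors of $P_a$ with eigenvalues $\mu_1,\dots,\mu_k$, and put $\phi_l=\Phi v_l$. Define the *spectral error*
$$s_a(\Phi):=\sum_{l=1}^k\phi_l^T\,|T_a-\mu_lI|\,\phi_l,$$
where $|\cdot|$ is the matrix absolute value. The $l$-th term is the mean distance between the latent eigenvalue $\mu_l$ and the true eigenvalues present in the feature $\phi_l$. The sum does not depend on the choice of the $v_l$, and it vanishes exactly when $B_a=0$. Since $\|T_a-\mu_lI\|_{\rm op}\le2$, we also have $\|B_a\|^2\le2s_a(\Phi)$.

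**Theorem 4** (BYOL-AC ODE without Common Eigenvectors). *Under Assumptions 1–5, let $\delta:=\max_{a,b}\|[T_a,T_b]\|_{\rm op}$. Let $\Phi$ be a second-order point. This includes every maximizer and the limit of almost every trajectory.*

1. *For every action $a$,*
$$s_a(\Phi)\le6\,k^3m^{7/6}\,\delta^{1/3}.$$
2. *For all unit vectors $\phi$ in the span of $\Phi$ and $\psi$ orthogonal to it,*
$$\mathbb E_a\big[(\phi^TT_a\phi)(\psi^TT_a\psi)\big]\le\phi^TM\phi.$$
3. *Suppose $\Phi$ is a maximizer and the $k$-th and $(k+1)$-th largest eigenvalues of $M$ differ by $\Delta>0$. If $\Phi_*$ consists of the top-$k$ eigenvectors of $M$, then*
$$\|(I-\Phi_*\Phi_*^T)\Phi\|^2\le4k\delta^2/\Delta^3.$$

Parts 1 and 2 extend the invariance and the selection inequality $\Gamma_{ji}\le0$ of Section 3. Part 3 extends Theorem 1.

None of the bounds depends on $n$. For example, let the states form a path, and let action $a$ cross the edge $\{x,x+1\}$ with probability $c_a(x/n)$, where $c_a:[0,1]\to[0,\frac12]$ is 1-Lipschitz. The commutators are pentadiagonal. Each entry depends on a bounded number of adjacent edges and vanishes when the rates are constant on them. Hence $\delta=O(1/n)$, and $s_a=O(n^{-1/3})$ for fixed $k$ and $m$.

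**Lemma 4** (Optimality of the Exponent). *There are MDPs satisfying Assumption 5, with $n=3$, $m=k=2$ and arbitrarily small $\delta>0$, in which every maximizer has $s_2\ge\delta^{1/3}/6$ and attracts an open set of initializations.*

> **Key Insight.** If swapping the order of two actions changes the dynamics only slightly, the learned latent model is almost exact on the learned features, however large the state space is.

## 5 A Unifying Perspective on the Three Objectives

The proof of Theorem 2 uses only that the matrices are symmetric and commute. The BYOL-$\Pi$ ODE is Eq. 1 for the single matrix $T^\pi$. The BYOL-VAR ODE of Khetarpal et al. (2024) is Eq. 1 for the matrices $T_a-T^\pi$. Theorem 2 therefore classifies their limits too, with signatures replaced by their means and by their centered versions respectively. The variance relation of that paper extends to the quantities that decide stability.

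**Remark 1** (Covariance Relation). With $\bar\lambda_i=\mathbb E_a\lambda_{i,a}$,
$$\underbrace{\Gamma_{ji}}_{\text{BYOL-AC}}=\underbrace{\bar\lambda_i(\bar\lambda_j-\bar\lambda_i)}_{\text{BYOL-}\Pi}+\underbrace{\operatorname{Cov}_a(\lambda_{i,a},\lambda_{j,a})-\operatorname{Var}_a(\lambda_{i,a})}_{\text{BYOL-VAR}}.$$

For a single positive semidefinite matrix, $j$ dominates $i$ exactly when its eigenvalue is larger, so the closed sets are the top-$k$ sets. In the MDP of Theorem 3, BYOL-$\Pi$ thus converges almost surely to the block indicators, and beats BYOL-AC on the BYOL-AC objective.

**Remark 2** (Guaranteeing the Maximum). Draw an action uniformly, play it twice, and apply BYOL-$\Pi$ to the two-step transitions. Their transition matrix is $M$, which is positive semidefinite. Almost every trajectory then converges to a top-$k$ eigenspace of $M$, which maximizes $f$ under Assumptions 1–6.

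## 6 Discussion

**In summary,** we classified the stable critical points and the almost sure limits of the BYOL-AC ODE under the assumptions of Theorem 1. We also replaced the assumption of common eigenvectors by a commutator bound with an optimal exponent.

The **key takeaway** is that the maximizer of the trace objective need not describe what is learned. The possible outcomes are given by the domination order. **Future work** could address non-symmetric dynamics and non-uniform sampling, which we do not treat. Theorem 4.1 is informative only for small $\delta$, and we have not optimized its dependence on $k$ and $m$.

# Appendix

## A Related Work

**Self-Prediction with One Operator.** Voelcker et al. (2024) show that non-leading invariant subspaces are unstable when $T^\pi$ is diagonalizable with positive eigenvalues. Le Lan et al. (2023) prove a related result for TD learning. Arbel et al. (2026) classify the stable equilibria of a regularized two-view model. Closest to our question, Senge (2026, Section 10.37.5) reports results on the limit of the ODE for one symmetric matrix, some machine-checked and some supported numerically. We claim no novelty for the case $m=1$, on which Remark 2 rests.

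**Several Matrices.** The objective $f$ also appears in common component analysis (Wang et al., 2011). It is a Tucker compression objective, and such objectives are known to have local optima (Ishteva et al., 2011). For $k=1$ under Assumption 6, the weights $(q_i^T\Phi)^2$ follow a replicator equation, and our criterion corresponds to the classical strict Nash condition (Hofbauer and Sigmund, 1998).

**Borrowed Techniques.** Summing a second variation over a family of test directions is in the spirit of Lawson and Simons (1973). The polar blow-up in Lemma 5 is classical for gradient flows; see Kurdyka et al. (2000, Section 2). The windows in Lemma 7 are the standard Gaussian model of an imprecise quantum measurement. Theorem 4.3 uses the argument of Davis and Kahan (1970).

## B Proofs

We use four published results.

**(F1)** A precompact gradient trajectory of an analytic function on an analytic Riemannian manifold converges to a critical point. The function is constant on the critical points near any given one (Łojasiewicz, 1984).

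**(F2)** For a $C^2$ vector field, consider the equilibria whose linearization has an eigenvalue with positive real part. The points whose trajectories converge to such an equilibrium form a null set. This follows from the center-stable manifold theorem (Shub, 1987, Theorem III.7) and a countable cover, so the equilibria need not be isolated.

**(F3)** Let $z(t)\to0$ be a nonconstant gradient trajectory of an analytic function in an analytic Riemannian metric. Then $z(t)/\|z(t)\|$ converges (Kurdyka et al., 2000, Section 9).

**(F4)** Let a smooth vector field vanish at $0$, with linear part $(x,y)\mapsto(0,-Ly)$ and $L$ positive definite. For each finite $r\ge2$ there is a local invariant $C^r$ manifold $y=h(x)=O(\|x\|^2)$. There are also $C^r$ local coordinates $(\xi,\eta)$, tangent to the identity at $0$, in which $\xi$ follows the $x$-dynamics on that manifold and $\eta$ decays exponentially while the trajectory stays near $0$ (center manifold and reduction theorems; Shilnikov et al., 1998, Chapter 5).

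### B.1 Proofs of Section 3: Limits of BYOL-AC

Lemma 1 follows from (F1) and (F2).

#### B.1.1 Proof of Lemmas 2 and 3

*Proof of Lemma 2.* First take any $X$ with $\Phi^TX=0$, and put $N_a=B_a^TX$. The value of $f$ on the span of $\Phi+tX$ is
$$\mathbb E_a\operatorname{Tr}\Big[\Big((I+t^2X^TX)^{-1}\big(P_a+t(N_a+N_a^T)+t^2X^TT_aX\big)\Big)^2\Big].$$
The coefficient of $t^2$ is
$$H(X)=\mathbb E_a\Big[\|N_a+N_a^T\|^2+2\langle XP_a,\,T_aX-XP_a\rangle\Big]. \tag{3}$$

Now let $X=D\Phi-\Phi E$, where $E=\Phi^TD\Phi$. Then $N_a=B_a^TD\Phi$. With $Z_a=[T_a,D]\Phi$, substituting $T_a\Phi=\Phi P_a+B_a$ gives
$$T_aX-XP_a=Z_a+DB_a-B_aE-\Phi[P_a,E]. \tag{4}$$
Multiplying by $\Phi^T$ yields $[P_a,E]=\Phi^TZ_a+N_a^T-N_a$.

Pair Eq. 4 with $XP_a$ and average over $a$. The last term drops out because $\Phi^TX=0$. Criticality, $\mathbb E_a[B_aP_a]=0$, removes the term $DB_a$ and lets us replace $-B_aEP_a$ by $B_a[P_a,E]$. Thus
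$$\begin{aligned}\mathbb E_a\langle XP_a,T_aX-XP_a\rangle&=\mathbb E_a\big[\langle XP_a,Z_a\rangle+\langle N_a,[P_a,E]\rangle\big]\\&=\mathbb E_a\big[\langle XP_a+\Phi N_a,Z_a\rangle+\operatorname{Tr}(N_a^2)-\|N_a\|^2\big].\end{aligned}$$
Insert this into Eq. 3 and use $\|N_a+N_a^T\|^2=2\|N_a\|^2+2\operatorname{Tr}(N_a^2)$. ∎

*Proof of Lemma 3.* Take $D=q_iq_i^T$. It commutes with every $T_a$, and $N_a$ has rank at most one. Eq. 2 therefore gives $0\ge H(X)=4\,\mathbb E_a(\operatorname{Tr}N_a)^2$. Hence $\operatorname{Tr}(B_a^Tq_iq_i^T\Phi)=0$ for all $i,a$. Multiplying by $\lambda_{i,a}$ and summing over $i$ gives $0=\operatorname{Tr}(B_a^TT_a\Phi)=\|B_a\|^2$. ∎

#### B.1.2 Helper Lemmas for the Proof of Theorem 2

The first helper lemma handles ties, and the second handles repeated signatures.

**Lemma 5** (Quartic Saddles). *Let $F$ be analytic near $0$, with*
$$F(x,y)=F(0)-y^TLy+F_4(x,y)+O(\|(x,y)\|^5),$$
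*where $\dim x\ge1$, $L$ is positive definite, and $F_4$ is a quartic form. Put $\chi(x)=F_4(x,0)$. Suppose $\chi$ is positive at every second-order point of its restriction to the unit sphere. Consider gradient ascent on $F$ in an analytic metric that is Euclidean at $0$. The points whose trajectories stay near $0$ and converge to $0$ form a null set.*

*Proof.* Apply (F4) with $r=10$. On the manifold $y=h(x)$ we have $\dot x=O(\|x\|^3)$ and $\dot y=-2Lh(x)+O(\|x\|^3)$. Invariance means $\dot y=Dh(x)\dot x$, which forces $h(x)=O(\|x\|^3)$. Consequently
$$\dot\xi=\nabla\chi(\xi)+O(\|\xi\|^4).$$

The set $\{\xi=0\}$ is null, so consider a trajectory converging to $0$ with $\xi\neq0$. Since $\|\dot\xi\|=O(\|\xi\|^3)$, we have $\|\xi(t)\|\ge c(1+t)^{-1/2}$ for some $c>0$. As $\eta$ decays exponentially, (F3) implies that $\xi/\|\xi\|$ converges to some $\theta_*$.

Write $\xi=\rho\theta$ with $\|\theta\|=1$, and change time by $d\tau=\rho^2dt$. Then
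$$\frac{d\rho}{d\tau}=\rho\,\big(4\chi(\theta)+O(\rho)\big),\qquad\frac{d\theta}{d\tau}=\nabla_{\rm sphere}\chi(\theta)+O(\rho).$$
This vector field extends to a $C^2$ field across $\rho=0$. We have $\tau\to\infty$, because $\rho\to0$ and $d\log\rho/d\tau$ is bounded. So $(0,\theta_*)$ is an equilibrium.

Its linearization is block triangular. The diagonal blocks are $4\chi(\theta_*)$ and the spherical Hessian of $\chi$ at $\theta_*$. By hypothesis, one of them has a positive eigenvalue. By (F2), the initial values of $\xi$ in question form a null set. Fubini's theorem in $(\xi,\eta)$ completes the proof. ∎

Now fix a set $S$ of $k$ indices. Work in the basis $(q_i)$ with $S$ listed first, so that $T_a=\operatorname{diag}(\Lambda_a,\Lambda_a')$. For $X=(X_{ji})_{j\notin S,\,i\in S}$, let $V(X)$ be the column span of $\binom IX$. Define the slice
$$\mathcal N:=\{X:\ X_{ji}=0\text{ whenever }\lambda_j=\lambda_i\},\qquad F(X):=f(V(X))\quad(X\in\mathcal N).$$
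Let $\mathcal K$ be the span of the matrices $q_jq_i^T-q_iq_j^T$ with $i\in S$, $j\notin S$ and $\lambda_j=\lambda_i$.

The group $\mathcal G$ is the product of the orthogonal groups of the joint eigenspaces. Hence the directions generated by $\mathcal K$ form the tangent space of $\mathcal O_S$ at $V(0)$, and $\mathcal N$ is its orthogonal complement. It follows that $(\Omega,X)\mapsto e^\Omega V(X)$ is a chart near $0\in\mathcal K\times\mathcal N$. Moreover, $\operatorname{dist}(V(X),\mathcal O_S)$ is comparable to $\|X\|$ for small $X\in\mathcal N$.

**Lemma 6** (Reduction to the Slice). *There is an analytic metric near $0$ in $\mathcal N$, Euclidean at $0$, with the following property. Suppose the points whose $F$-ascent trajectories stay near $0$ and converge to $0$ form a null set in $\mathcal N$. Then the initializations for which Eq. 1 converges to $\mathcal O_S$ form a null set.*

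*Proof.* Near $V(0)$, the tangent space of the Grassmannian at $V=V(X)$ is the direct sum of the tangent space of the slice and the directions $\mathcal KV$. Decompose $\nabla f=v+\Omega V$ accordingly.

For a vector $w$ tangent to the slice, let $w^\perp$ be its component orthogonal to $\mathcal KV$. Use the metric $\langle w^\perp,w'^\perp\rangle$. Since $f$ is $\mathcal G$-invariant, $\nabla f$ is orthogonal to $\mathcal KV$. Therefore $v^\perp=\nabla f$ and $df(w)=\langle v^\perp,w^\perp\rangle$. Thus $v$ is the gradient of $F$ in this metric.

Let $V_t$ follow $v$, and solve $\dot g_t=g_t\Omega(V_t)$ with $g_0=I$. Then $g_t\in\mathcal G$, and $g_tV_t$ follows $\nabla f$. The two trajectories have the same distance to $\mathcal O_S$ at all times.

For small $\rho$, let $\mathcal Z$ be the set of points whose trajectories stay within $\rho$ of $\mathcal O_S$ and converge to it. If $X$ is small and $V(X)\in\mathcal Z$, the slice trajectory from $X$ stays near $0$ and converges to $0$. So $\mathcal Z$ meets the slice in a null set. As $\mathcal Z$ is $\mathcal G$-invariant, it is null in the chart by Fubini's theorem. Finitely many translates of the chart cover a neighborhood of $\mathcal O_S$, so $\mathcal Z$ is null. Every trajectory converging to $\mathcal O_S$ lies in $\mathcal Z$ at some integer time, and the flow preserves null sets. ∎

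#### B.1.3 Proof of Theorem 2

A common invariant subspace is the sum of its intersections with the joint eigenspaces, so it lies in some $\mathcal O_S$. By Lemmas 1 and 3, the same holds for every local maximizer and for almost every limit.

Fix $S$ and put $R_a=X^T(\Lambda_a'X-X\Lambda_a)$. Then
$$F(X)=\mathbb E_a\operatorname{Tr}\big[(\Lambda_a+(I+X^TX)^{-1}R_a)^2\big].$$
Also $\mathbb E_a[R_a\Lambda_a]=X^T(\Gamma\circ X)$, where $\circ$ is the entrywise product. Hence
$$F(X)-F(0)=2\operatorname{Tr}\big[(I+X^TX)^{-1}X^T(\Gamma\circ X)\big]+\mathbb E_a\operatorname{Tr}\big[((I+X^TX)^{-1}R_a)^2\big]. \tag{5}$$
This function is even in $X$, with quadratic part $2\sum\Gamma_{ji}X_{ji}^2$.

**Closed sets attract.** If $S$ is closed, the quadratic part is negative definite on $\mathcal N$. Put $e=F(0)-f$. By $\mathcal G$-invariance, on a neighborhood of $\mathcal O_S$ the function $e$ is comparable to the squared distance to $\mathcal O_S$, and $\|\nabla f\|^2$ is comparable to $e$.

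Along nearby trajectories, $e$ and the speed therefore decay exponentially, and the total length is $O(\sqrt{e(\Phi_0)})$. So the points of $\mathcal O_S$ are Lyapunov stable local maximizers, and a neighborhood converges to $\mathcal O_S$ exponentially fast. This proves part 3.

**Other sets attract a null set.** Suppose $S$ is not closed. If $\Gamma_{ji}>0$ for some $i\in S$ and $j\notin S$, then $\mathcal O_S$ contains no second-order point, and Lemma 1 applies.

Otherwise, the quadratic part is negative semidefinite on $\mathcal N$. Its kernel $\mathcal T$ is nonzero, and consists of the matrices supported on pairs with $\Gamma_{ji}=0$ and $\lambda_j\ne\lambda_i$. On $\mathcal T$ the first term of Eq. 5 vanishes. Writing $x_j^T$ for the rows of $X$, the quartic part on $\mathcal T$ is
$$\chi(X)=\mathbb E_a\operatorname{Tr}(R_a^2),\qquad R_a=\sum_{j\notin S}x_jx_j^T(\lambda_{j,a}I-\Lambda_a).$$

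We check the hypothesis of Lemma 5. First suppose $X\in\mathcal T$ has exactly one nonzero row $j$. Then $R_a$ has rank at most one, so $\chi(X)=\mathbb E_ar_a^2$ with $r_a=\sum_iX_{ji}^2(\lambda_{j,a}-\lambda_{i,a})$. Since $\Gamma_{ji}=0$ on the support of $X$,
$$\mathbb E_a[\lambda_{j,a}r_a]=\sum_iX_{ji}^2\,\mathbb E_a(\lambda_{j,a}-\lambda_{i,a})^2>0.$$
Thus $\chi(X)>0$.

Now let $\theta$ be a second-order point of $\chi$ on the unit sphere of $\mathcal T$. Normalize its nonzero rows to unit vectors $\hat x_j$. For a probability vector $p$ on these rows, the matrix with rows $\sqrt{p_j}\,\hat x_j^T$ lies on the same sphere. Each $R_a$ is linear in $p$, so $\chi$ is quadratic in $p$.

The point $\theta$ corresponds to a relative interior point of the simplex, at which this quadratic is stationary with negative semidefinite Hessian. It therefore maximizes the quadratic over the simplex. The values at the vertices are positive, so $\chi(\theta)>0$.

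Lemmas 5 and 6 now show that $\mathcal O_S$ attracts a null set. There are finitely many sets $S$, so part 2 follows.

**The remaining inclusions in part 1.** Suppose $j\notin S$ dominates $i\in S$. Replacing $q_i$ by $\sqrt{1-t}\,q_i+\sqrt t\,q_j$ increases $f$ by
$$2t\Gamma_{ji}+t^2\,\mathbb E_a(\lambda_{j,a}-\lambda_{i,a})^2>0\qquad(0<t\le1).$$
So every local maximizer lies in $\mathcal L$. Finally, each neighborhood of a Lyapunov stable point contains the limits of an open set of trajectories. By part 2, it meets $\mathcal L$. Since $\mathcal L$ is compact, the point belongs to $\mathcal L$. ∎

#### B.1.4 Proof of Corollary 1

By Theorem 2, almost sure convergence to the maximizer holds exactly when $S_*=\{1,\dots,k\}$ is the only closed set. If $j\succ i$ for all $j\le k<i$, a closed set containing some $i>k$ would also contain $S_*$, which is impossible.

Conversely, suppose $j\not\succ i$ for some $j\le k<i$. Choose $j'\preceq j$ minimal in $S_*$, and $i'\succeq i$ maximal outside $S_*$. Then $j'\not\succ i'$, so $(S_*\setminus\{j'\})\cup\{i'\}$ is a second closed set. ∎

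#### B.1.5 Proof of Theorem 3

Let $J$ and $C$ be the orthogonal projections onto the constant vectors and the blockwise constant vectors. With $\beta=1/k$, we have $T_1=C$ and $T_2=J+\beta(I-C)$. The signatures on the ranges of $J$, $C-J$ and $I-C$ are $(1,1)$, $(1,0)$ and $(0,\beta)$. Their multiplicities are $1$, $k-1$ and $n-k$. This proves the claims about the matrices and the maximizer.

Put $u=\Phi^T\mathbf 1/\sqrt n$, $p=\|u\|^2$, $W=\Phi^T(C-J)\Phi$ and $w=\operatorname{Tr}W$. Then
$$P_1=uu^T+W,\qquad P_2=\beta I+(1-\beta)uu^T-\beta W.$$
Let $Y=P_1^2+P_2^2$. After speeding up time by a factor of two, Eq. 1 gives
$$\dot w=2\operatorname{Tr}\big(W(P_1-Y)\big),\qquad\dot p=2u^T(P_1+P_2-Y)u.$$

Dropping $W$ from $P_1$ and $P_2$ changes each by at most $w$ in operator norm, and changes $Y$ by at most $4w$. With $W$ dropped, the largest eigenvalue of $P_1-Y$ is at most $p(1-p)-\beta^2$, and $u^T(P_1+P_2-Y)u\ge\beta(1-\beta)p(1-p)$. Since $\beta\le1/2$,
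$$\dot w\le2w\big(p(1-p)-\beta^2+5w\big),\qquad\dot p\ge\beta p(1-p)-12w.$$
Almost surely $w>0$ at all times. As long as $w\le\beta^3/29$,
$$\frac d{dt}\Big(\log w-\frac{2p}\beta\Big)\le-2\beta^2+\frac{29w}\beta\le-\beta^2.$$
Because $0\le p\le1$, this gives $w(t)\le w(0)e^{2k}e^{-\beta^2t}$. If $w(0)<w_*:=e^{-2k}/(29k^3)$, the condition $w\le\beta^3/29$ never fails, and $w(t)\to0$.

The limit is then orthogonal to the range of $C-J$. By Theorem 2, it almost surely corresponds to a closed set. Since $(1,1)$ dominates $(0,\beta)$, this set consists of the constant vector and $k-1$ vectors of signature $(0,\beta)$. This gives the stated value of $f$.

Finally, $w(0)$ is a sum of fewer than $k^2$ terms, each distributed as $\theta_1^2$ for a uniform unit vector $\theta\in\mathbb R^n$. The spherical cap bound $\Pr(|\theta_1|\ge t)\le2e^{-nt^2/2}$ and a union bound give the result with $c_k=w_*/(2k^2)$. ∎

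### B.2 Proofs of Section 4: Without Common Eigenvectors

#### B.2.1 Helper Lemma for the Proof of Theorem 4

We replace the projections $q_iq_i^T$ by smooth spectral windows. For $\sigma>0$ and $z\in\mathbb R^m$, define
$$g(x)=(2\pi\sigma^2)^{-1/4}e^{-x^2/(4\sigma^2)},\qquad g_a=g(T_a-z_aI),\qquad K_z=g_m\cdots g_1.$$

**Lemma 7** (Gaussian Windows). *Let $C_{a,z}=[T_a,K_z]$, $U_{a,z}=K_z(T_a-z_aI)$ and $\kappa=m\delta/(2\sigma)$. For every unit vector $v$,*
$$\int\|K_zv\|^2dz=1,\qquad\int\|C_{a,z}v\|^2dz\le\kappa^2,\qquad\int\|U_{a,z}v\|^2dz\le(\sigma+\kappa)^2.$$

*Proof.* Since $g^2$ is a Gaussian density, $\int g_a^2\,dz_a=I$ and $\int(T_a-z_aI)^2g_a^2\,dz_a=\sigma^2I$. Integrating in the order $z_m,\dots,z_1$ gives the first claim.

Duhamel's formula gives $\|[T_a,e^{i\omega T_b}]\|_{\rm op}\le|\omega|\delta$. By Plancherel's theorem,
$$\int\|[T_a,g_b]v\|^2dz_b=\int|\hat g(\omega)|^2\,\|[T_a,e^{i\omega T_b}]v\|^2d\omega\le\delta^2\int(g')^2=\frac{\delta^2}{4\sigma^2}.$$
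The product rule writes $C_{a,z}v$ as a sum of at most $m$ terms, each of $L^2$ norm at most $\delta/(2\sigma)$. This proves the second claim. For the third, write
$$U_{a,z}=g_m\cdots g_a(T_a-z_aI)g_{a-1}\cdots g_1-g_m\cdots g_a\,[T_a,g_{a-1}\cdots g_1].$$
Applied to $v$, the two terms have $L^2$ norms $\sigma$ and at most $\kappa$. ∎

#### B.2.2 Proof of Theorem 4

**Part 1.** If $\delta=0$, Assumption 6 holds and Lemma 3 applies. Let $\delta>0$. By relabeling the actions, it suffices to bound $s_1$. Choose $\sigma=(m^2k\delta)^{1/3}$. Then $\kappa=\sigma^2/(2mk)\le\sigma$, because $\delta\le2$. Define
$$\Psi_z=K_z\Phi,\qquad N_{a,z}=(K_zB_a)^T\Psi_z,\qquad b_a(z)=\operatorname{Tr}N_{a,z},$$
and the weight
$$p(z)=\|\Psi_z\|^2+\kappa^{-2}\,\mathbb E_a\|C_{a,z}\Phi\|^2.$$
We have $p>0$, and $\int p\le2k$ by Lemma 7. We will bound
$$\tau:=\mathbb E_a\int\frac{\operatorname{Tr}(N_{a,z}^2)}{p(z)}\,dz$$
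from above and from below.

*Step 1: the upper bound.* Let $d$ be a bounded measurable function with $\int d^2p\le1$. Apply Lemma 2 to $D=\int d(z)K_z^TK_z\,dz$, for which $N_a=\int d(z)N_{a,z}\,dz$.

By Lemma 7, the maps $v\mapsto(K_zv)_z$ and $v\mapsto(C_{a,z}v)_z$ into $L^2$ have norms at most $1$ and $\kappa$. The same holds for their adjoints. Hence $\|X\|^2\le\|D\Phi\|^2\le\int d^2\|\Psi_z\|^2\le1$. Moreover,
$$[T_a,D]\Phi=\int d(z)K_z^TC_{a,z}\Phi\,dz-\int d(z)C_{a,z}^T\Psi_z\,dz.$$
By the definition of $p$, each of these two terms has root mean square norm over $a$ at most $\kappa$.

The matrices $XP_a$ and $\Phi N_a=\Phi B_a^TX$ are orthogonal, and $\|P_a\|_{\rm op},\|B_a\|_{\rm op}\le1$. So $\|XP_a+\Phi N_a\|\le\sqrt2$. Since $H(X)\le0$, Eq. 2 gives
$$Q(d):=\mathbb E_a\operatorname{Tr}\Big[\Big(\int d(z)N_{a,z}\,dz\Big)^2\Big]\le2\kappa. \tag{6}$$

The $mk^2$ entries of the matrices $N_{a,z}/p(z)$ lie in $L^2(p)$, because $\int\|N_{a,z}\|^2/p\le\int\|K_zB_a\|^2<\infty$. So $Q$ is continuous on $L^2(p)$, and Eq. 6 holds on its whole unit ball. Let $(d_r)$ be an orthonormal basis of the span of these entries. Parseval's identity gives
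$$\tau=\sum_rQ(d_r)\le2mk^2\kappa=k\sigma^2.$$

*Step 2: the lower bound.* We have $K_zB_a=\Psi_z(z_aI-P_a)+U_{a,z}\Phi$. Consider
$$Y:=\Psi_z(K_zB_a)^T=\Psi_z(z_aI-P_a)\Psi_z^T+\Psi_z(U_{a,z}\Phi)^T.$$
It has rank at most $k$ and trace $b_a(z)$, so $\|Y\|^2\ge b_a(z)^2/k$. Its first summand is symmetric. Therefore
$$\operatorname{Tr}(N_{a,z}^2)=\operatorname{Tr}(Y^2)=\|Y\|^2-2\Big\|\frac{Y-Y^T}2\Big\|^2\ge\frac{b_a(z)^2}k-2\|\Psi_z\|^2\|U_{a,z}\Phi\|^2.$$
Divide by $p\ge\|\Psi_z\|^2$, integrate, and use $\int\|U_{a,z}\Phi\|^2\le4k\sigma^2$. This gives
$$\tau\ge\frac1{mk}\int\frac{b_1^2}p-8k\sigma^2.$$
Together with Step 1, $\int b_1^2/p\le9mk^2\sigma^2$. By Cauchy–Schwarz,
$$\int|b_1|\le3\sqrt2\,m^{1/2}k^{3/2}\sigma. \tag{7}$$

*Step 3: recovering the spectral error.* Let $\mu_l$ and $\phi_l$ be as in the definition of $s_1$, and let $\zeta$ be standard normal. Define
$$h(x)=\sum_l\operatorname{sign}(x-\mu_l),\qquad r(x)=\mathbb E\operatorname{sign}(x+\sigma\zeta),\qquad\tilde h(x)=\sum_lr(x-\mu_l).$$
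The function $r$ is odd and increasing. By Markov's inequality,
$$x\,r(x)=|x|-|x|\Pr(\sigma|\zeta|>|x|)\ge|x|-\sigma.$$
Every summand of $\tilde h$ is increasing, so
$$(x-\mu_l)\big(\tilde h(x)-\tilde h(\mu_l)\big)\ge(x-\mu_l)\,r(x-\mu_l)\ge|x-\mu_l|-\sigma.$$

Integrating in the order $z_m,\dots,z_1$ gives $\int h(z_1)K_z^TK_z\,dz=\tilde h(T_1)$. We also have $B_1v_l=(T_1-\mu_lI)\phi_l$ and $\phi_l^T(T_1-\mu_lI)\phi_l=0$. Hence
$$\begin{aligned}\int h(z_1)b_1(z)\,dz&=\operatorname{Tr}\big(B_1^T\tilde h(T_1)\Phi\big)\\&=\sum_l\phi_l^T(T_1-\mu_lI)\big(\tilde h(T_1)-\tilde h(\mu_l)I\big)\phi_l\ \ge\ s_1(\Phi)-k\sigma.\end{aligned}$$
Since $|h|\le k$, Eq. 7 yields
$$s_1(\Phi)\le k\sigma+3\sqrt2\,m^{1/2}k^{5/2}\sigma\le6k^3m^{7/6}\delta^{1/3}.$$

**Part 2.** Write $\phi=\Phi v$ and take $X=\psi v^T$ in Eq. 3. Dropping the nonnegative first term gives
$$\mathbb E_a\big[(\phi^TT_a\phi)(\psi^TT_a\psi)\big]\le\mathbb E_a\|P_av\|^2\le\mathbb E_a\|T_a\phi\|^2=\phi^TM\phi.$$

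**Part 3.** Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $M$, with eigenvalues $\nu_1\ge\dots\ge\nu_n$. We have $e_j^T[M,T_a]e_i=(\nu_j-\nu_i)\,e_j^TT_ae_i$ and $\|[M,T_a]\|_{\rm op}\le2\delta$. Summing squares over $i\le k<j$ gives $\|B_a(\Phi_*)\|^2\le4k\delta^2/\Delta^2$.

For every orthogonal $\Phi$, we have $f(\Phi)=\operatorname{Tr}(\Phi^TM\Phi)-\mathbb E_a\|B_a\|^2$. A maximizer therefore satisfies
$$\sum_{i\le k}\nu_i-\frac{4k\delta^2}{\Delta^2}\le f(\Phi_*)\le f(\Phi)\le\operatorname{Tr}(\Phi^TM\Phi)\le\sum_{i\le k}\nu_i-\Delta\,\|(I-\Phi_*\Phi_*^T)\Phi\|^2.$$
Rearranging proves the claim. ∎

#### B.2.3 Proof of Lemma 4

Let $0<\varepsilon\le1/3$. Let both transition matrices fix $\mathbf 1\in\mathbb R^3$, and let them act in an orthonormal basis of $\mathbf 1^\perp$ as
$$\begin{pmatrix}\frac12+\varepsilon^2&0\\0&\frac12-\varepsilon^2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&\varepsilon\\\varepsilon&0\end{pmatrix}.$$
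In the state basis, their entries are at least $\frac16-\varepsilon^2$ and $\frac13-\varepsilon$ respectively. So they are symmetric and stochastic, and $\delta=2\varepsilon^3$.

A two-dimensional subspace has a unit normal $v=\sqrt{t/3}\,\mathbf 1+\sqrt{1-t}\,\psi$, with $\psi$ a unit vector in $\mathbf 1^\perp$. Its objective is
$$f=\mathbb E_a\big[\operatorname{Tr}T_a^2-2v^TT_a^2v+(v^TT_av)^2\big],$$
which is convex in $t$. At $t=0$ we have $f\ge1$, while at $t=1$ we have $f=\frac14+\varepsilon^2+\varepsilon^4<1$. Hence every maximizer has $t=0$.

Such a subspace is spanned by $\mathbf 1$ and a vector $(\cos\frac\theta2,\sin\frac\theta2)$ of $\mathbf 1^\perp$. It satisfies
$$2f=2+\big(\tfrac12+\varepsilon^2\cos\theta\big)^2+\varepsilon^2\sin^2\theta.$$
The maximum is attained exactly when $\cos\theta=1/(2-2\varepsilon^2)\ge1/2$. There are thus two maximizers. By (F1) they are isolated critical points, so each attracts an open set.

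For action 2, the nonconstant feature has latent eigenvalue $\varepsilon\sin\theta$. It puts weights $(1\pm\sin\theta)/2$ on the true eigenvalues $\pm\varepsilon$. Therefore
$$s_2=\varepsilon\cos^2\theta\ge\varepsilon/4\ge\delta^{1/3}/6.\qquad∎$$
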